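# Strong pointwise consistency of kernel regression under arbitrary designs: L log log L is the sharp moment condition for light-tailed kernels and polynomial bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the Nadaraya–Watson estimate with a radially decreasing kernel converges almost surely at almost every point, whatever the distribution of the covariate in $\mathbb R^d$. For compactly supported and Gaussian kernels and bandwidths $h_n=n^{-\gamma}$, $0<\gamma<1/d$, we show that $\mathbf E|Y|<\infty$ is not enough. Thus the universal strong law of large numbers for conditional expectations fails for these estimates. Among the conditions $\mathbf E\{|Y|\varphi(|Y|)\}<\infty$ with nondecreasing $\varphi$, the weakest sufficient one has $\varphi(y)\asymp\log\log y$. Integrability does suffice if the kernel decays like $\|z\|^{-\lambda}$ with $d<\lambda<1/\gamma$, or if the bandwidth is updated only at the sample sizes $1!,2!,3!,\dots$ For compactly supported kernels and dyadic partitioning estimates we give a necessary and sufficient condition linking moments and bandwidths, under a regularity assumption on each. The results are applied to conditional quantile functions estimated from data with measurement errors.

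*AMS classification:* Primary 62G08; secondary 62G20, 60F15.

*Key words and phrases:* Kernel estimate, strong universal pointwise consistency, strong law of large numbers, conditional quantiles, measurement errors.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed (i.i.d.) in $\mathbb R^d\times\mathbb R$ with $\mathbf E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. Given weights $K_h(x,u)\ge0$ and bandwidths $h_n>0$, the local averaging estimate of $m$ is

$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x)=\frac{K_{h_n}(x,X_i)}{\sum_{l=1}^nK_{h_n}(x,X_l)},$$

with $0/0=0$. The choice $K_h(x,u)=K((x-u)/h)$ gives the Nadaraya–Watson kernel estimate. The conditional counterpart of Kolmogorov's strong law is

$$m_n(x)\to m(x)\quad a.s.\ \text{ for }\mu\text{-almost every }x.\tag{1}$$

An estimate is *strongly universally pointwise consistent* if (1) holds for every distribution with $\mathbf E|Y|<\infty$. Kozek, Leslie and Schuster (1998) call this property the universal strong law of large numbers for conditional expectations.

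For the kernel estimate, Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) proved pointwise convergence in probability for integrable $Y$, and (1) for bounded $Y$. Unbounded responses were treated by Stute (1986), Kozek, Leslie and Schuster (1998) and Walk (2010), under stronger moment conditions or under assumptions on $\mu$. All distribution-free versions of (1) for this estimate that we know of require at least $\mathbf E\{|Y|\log^+|Y|\}<\infty$.

Strong universal pointwise consistency has been obtained for other estimates. Algoet and Györfi (1999) used truncation and other modifications, Walk (2001) treated recursive estimates, and Walk (2008) treated nearest neighbor estimates. Chapter 25 of Györfi et al. (2002) surveys the subject, and Hansmann, Kohler and Walk (2019) study the parallel question for the $L_2$ error. To our knowledge it has remained open whether the ordinary kernel estimate is strongly universally pointwise consistent.

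Our starting point is Hansmann and Kohler (2016). They estimate conditional quantiles from responses $\bar Y_{i,n}$ that contain measurement errors, and prove strong pointwise consistency if

$$\sum_{i=1}^nW_{n,i}(x)\,|\bar Y_{i,n}-Y_i|\to0\quad a.s.\ \text{ for }\mu\text{-almost every }x.\tag{2}$$

They also show that (2) cannot be replaced by the global condition $\frac1n\sum_{i=1}^n|\bar Y_{i,n}-Y_i|\to0$ a.s. The errors in their counterexample travel across the covariate space as $n$ grows. One may ask whether global and local averages can also part ways for the most ordinary errors, $\sigma_nZ_i$ with $\sigma_n\to0$ and i.i.d. pairs $(X_i,Z_i)$ with $\mathbf E|Z_1|<\infty$. This amounts to asking whether kernel averages of an integrable variable stay bounded, which leads to the open problem above.

In this paper we show that they need not. Take the naive, Epanechnikov or Gaussian kernel and $h_n=n^{-\gamma}$ with $0<\gamma<1/d$. By Theorem 2 there is a distribution with $Y\ge0$ and $m\equiv1$ for which $\limsup_n m_n(x)=\infty$ a.s. at $\mu$-almost every point. By Theorem 1, (1) holds for every $\mu$ if

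$$\mathbf E\{|Y|\log\log(e^e+|Y|)\}<\infty,\tag{3}$$

and Theorem 2 shows that the iterated logarithm cannot be reduced. Theorems 3 and 5 give two ways to obtain strong universal pointwise consistency without truncation or recursion: a suitable heavy-tailed kernel, or a rarely updated bandwidth. For compactly supported kernels and regular bandwidths, Theorem 4 describes the exact trade-off between moments and bandwidths.

The mechanism is as follows. In the classical proof of the strong law, a response of size $y$ matters only at sample sizes of order $y$. Locally, the sample size is replaced by the expected number of observations in the window. For singular $\mu$ this number can stay at one level while $n$ doubles many times. A single large response then disturbs the estimate on a different set of points at each of these times.

Several of our tools are classical. The use of positivity and geometric blocks goes back to Etemadi (1981), and the covering bound in Lemma 1(a) is of the type used by Devroye and Wagner (1980). The counterexample exploits the logarithmic loss in sums of variables of St. Petersburg type, familiar from the addition of weak-type estimates (Stein and Weiss (1969)). The new steps are the counting argument in Lemma 2 and the design constructed in Lemma 4.

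We write $c$ and $C$ for positive constants that may change from line to line, $\|\cdot\|$ for the Euclidean norm and $I_A$ for an indicator. Dyadic cubes are half-open. Section 2 states the results, Section 3 applies them to conditional quantiles, and Section 4 contains the proofs.

## 2. Main results

We call the weights *admissible* in the following two cases.

* **Kernel weights:** $K_h(x,u)=H(\|x-u\|/h)$, where $H:[0,\infty)\to[0,1]$ is nonincreasing, positive in a neighborhood of zero, and $H(t)\le C(1+t)^{-\lambda}$ for some $\lambda>d$.
* **Dyadic partitioning weights:** $K_h(x,u)=1$ if $x$ and $u$ lie in the same dyadic cube of side $2^{\lfloor\log_2h\rfloor}$, and $K_h(x,u)=0$ otherwise.

The weights have *bounded range* if there is $R$ such that $K_h(x,u)=0$ whenever $\|x-u\|>Rh$. For such weights, and for the Gaussian kernel, the tail exponent $\lambda$ may be taken arbitrarily large.

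Bandwidths are always nonincreasing and tend to zero. We use two further conditions:

$$h_N\ge c\,(n/N)^{\gamma}h_n\quad\text{for all }n\le N,\quad\text{where }0<\gamma<1/d,\tag{B1}$$

$$h_N\le C\,(n/N)^{\gamma'}h_n\quad\text{for all }n\le N,\quad\text{where }\gamma'>0.\tag{B2}$$

Both hold for $h_n=n^{-\gamma}$, with $\gamma'=\gamma$. They also hold for $h_n=(\log n/n)^\gamma$ ($n\ge3$), with any $\gamma'<\gamma$.

### 2.1. The sharp moment condition

We begin with the positive result.

**Theorem 1.** *Let the weights be admissible and assume (B1). Then (1) holds for every distribution of $(X,Y)$ that satisfies (3).*

For polynomially decreasing bandwidths and light-tailed kernels, condition (3) is best possible.

**Theorem 2.** *Let the weights be admissible and assume (B1), (B2) and $\lambda\gamma'>1$. Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing with*

$$\liminf_{y\to\infty}\frac{\varphi(y)}{\log\log y}=0.$$

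*Then there is a distribution with $X$ bounded, $Y\ge0$, $m\equiv1$ and $\mathbf E\{Y\varphi(Y)\}<\infty$ such that*

$$\limsup_{n\to\infty}m_n(x)=\infty\quad a.s.\ \textit{ for }\mu\textit{-almost every }x.$$

*In particular, the estimate is not strongly universally pointwise consistent.*

Since $m$ is constant, bias plays no part in this failure. The next result shows that the threshold $\lambda\gamma'>1$ cannot be lowered.

**Theorem 3.** *Consider admissible kernel weights with $c(1+t)^{-\lambda}\le H(t)\le C(1+t)^{-\lambda}$, and assume (B1) with $d<\lambda<1/\gamma$. Then the estimate is strongly universally pointwise consistent.*

For example, let $d=1$ and $h_n=n^{-1/5}$. The Cauchy kernel gives a strongly universally pointwise consistent estimate, and the Gaussian kernel does not.

### 2.2. The role of the bandwidth

Define the *halving times* of the bandwidth by

$$n_1=1,\qquad n_{j+1}=\min\{n:h_n\le h_{n_j}/2\}.$$

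Call $\varphi:[0,\infty)\to[1,\infty)$ *regular* if it is nondecreasing and $\varphi(y^2)\le C\varphi(y)$. Put $\varphi_j=\lceil\varphi(n_j)\rceil$.

**Theorem 4.** *Let the weights be admissible with bounded range, assume (B1), and let $\varphi$ be regular. Then (1) holds for all distributions with $\mathbf E\{|Y|\varphi(|Y|)\}<\infty$ if and only if*

$$\sum_{j=1}^\infty\frac{n_j}{n_{j+a\varphi_j}}<\infty\quad\textit{for some }a\in\mathbb N.\tag{4}$$

*In particular, the estimate is strongly universally pointwise consistent if and only if $\sum_jn_j/n_{j+a}<\infty$ for some $a\in\mathbb N$.*

**Corollary 1.** *Let the weights be admissible with bounded range, let $b>0$, and let $h_n=n^{-1/(\log\log n)^b}$ for large $n$. The estimate is strongly universally pointwise consistent if and only if $b\ge1$.*

**Proof.** We have $h_n=\exp(-f(\log n))$ with $f(t)=t/(\log t)^b$ and $f'(t)\sim(\log t)^{-b}$, so (B1) holds. Moreover $f(\log n_{j+1})-f(\log n_j)\to\log2$. This gives $\log\log n_j\sim\log j$ and $\log(n_{j+a}/n_j)\sim a(\log2)(\log j)^b$. Now apply Theorem 4. □

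Nearly polynomial bandwidths can be used under mere integrability if they are allowed large jumps, which (B1) excludes.

**Theorem 5.** *Let the weights be admissible, let $0<\gamma<1/d$, and set $h_n=(i!)^{-\gamma}$ for $i!\le n<(i+1)!$. Then the estimate is strongly universally pointwise consistent.*

**Remark 1.** The bandwidth in Theorem 5 satisfies $n^{-\gamma}\le h_n\le C(\log n/n)^{\gamma}$ for $n\ge2$. For the naive kernel, Theorem 2 applies to both bounding sequences. So strong universal pointwise consistency is not decided by the size of the bandwidth alone.

**Remark 2.** We do not treat data-dependent bandwidths or non-nested partitions. For kernels with the borderline tail $\lambda=1/\gamma$, we do not decide whether (3) is necessary.

## 3. Application to conditional quantiles and measurement errors

Suppose that we observe $(X_i,\bar Y_{i,n})$, $i=1,\dots,n$. Let $q_\alpha(x)$ be the lower conditional $\alpha$-quantile of $Y$. The plug-in estimate is

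$$\hat q_{n,\alpha}(x)=\min\Big\{z:\sum_{i=1}^nW_{n,i}(x)I_{\{\bar Y_{i,n}\le z\}}\ge\alpha\Big\}.$$

Hansmann and Kohler (2016) consider a fixed level $\alpha$, for which no moments of $Y$ are needed. Quantities such as the conditional expected shortfall involve the tails. Their estimation error is controlled by

$$\Delta_n(x)=\int_0^1|\hat q_{n,\alpha}(x)-q_\alpha(x)|\,d\alpha .$$

**Corollary 2.** *Let the weights be admissible and assume (B1).*

*(a) Suppose that $|\bar Y_{i,n}-Y_i|\le\sigma_nZ_i$, where $\sigma_n\to0$, the pairs $(X_i,Z_i)$ are i.i.d., and $Z_1$ satisfies (3). Then (2) holds.*

*(b) If (2) and (3) hold, then $\Delta_n(x)\to0$ a.s. for $\mu$-almost every $x$.*

*(c) Under the assumptions of Theorem 2, both (a) and (b) become false if the iterated logarithm in (3) is replaced by $\varphi$. The errors in the counterexample to (a) satisfy $\frac1n\sum_i|\bar Y_{i,n}-Y_i|\to0$ a.s.*

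**Proof.** Part (a) is Theorem 1 applied to $(X_i,Z_i)$.

For (b), note that by Lemma 1(d) below the weights $W_{n,i}(x)$ eventually sum to one. Then $\Delta_n(x)$ is the $L_1$-Wasserstein distance between the weighted empirical distribution and the conditional distribution of $Y$. Removing the errors changes it by at most the sum in (2). For exact data, apply Theorem 1 to $I_{\{Y\le z\}}$, $z\in\mathbb Q$, and to $|Y|$. This yields weak convergence and convergence of the first absolute moment, which together imply Wasserstein convergence.

For (c), take the distribution from Theorem 2. With exact data, $\Delta_n(x)\ge|m_n(x)-m(x)|$, so (b) fails. Next choose $N_1<N_2<\cdots$ with

$$\mathbf P\Big\{\max_{N_l<n\le N_{l+1}}m_n(X)\le l^2\Big\}\le2^{-l}.$$

Put $\sigma_n=1/l$ for $N_l<n\le N_{l+1}$, $Z_i=Y_i$ and $\bar Y_{i,n}=Y_i+\sigma_nZ_i$. The global average of the errors tends to zero by the strong law. The sum in (2) equals $\sigma_nm_n(x)$, which by the Borel–Cantelli lemma is a.s. unbounded for $\mu$-almost every $x$. □

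## 4. Proofs

Set

$$g_h(x,u)=(1+\|x-u\|/h)^{-\lambda},\qquad p_h(x)=\int K_h(x,u)\,\mu(du),\qquad G_h(x)=\int g_h(x,u)\,\mu(du).$$

Admissible weights are nondecreasing in $h$ and satisfy $0\le K_h\le\min\{1,Cg_h\}$. Moreover, there are $\rho,\kappa>0$ such that

$$K_h(x,u)\ge\kappa\quad\text{if $x,u$ lie in one dyadic cube of side }\delta(h):=2^{\lfloor\log_2(\rho h)\rfloor}.\tag{5}$$

The triangle inequality gives $g_h(x,v)\ge g_h(x,u)g_h(u,v)$, and hence

$$g_h(x,u)\,G_h(u)\le G_h(x)\le G_h(u)/g_h(x,u).\tag{6}$$

Write $r_j=h_{n_j}$. Then $r_{j+1}\le r_j/2$, and $r_j/2<h_n\le r_j$ for $n_j\le n<n_{j+1}$.

Under (B1) we have $nh_n^d\ge cn^{1-\gamma d}$. Applying (B1) with $n=n_j-1$ and $N=n_k$, we also get

$$2^{k-j}\le\frac{r_{j-1}}{r_k}\le C\Big(\frac{n_k}{n_j}\Big)^{\gamma}\qquad(2\le j\le k).\tag{7}$$

In particular, $n_j$ then grows at least geometrically. Finally, let

$$S_n(x)=\frac1{np_{h_n}(x)}\sum_{i=1}^nY_iK_{h_n}(x,X_i).$$

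The first lemma collects standard facts (cf. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984)).

**Lemma 1.** *Let the weights be admissible.*

*(a) For each $\lambda'>d$ there is $C$ such that, for all $0<h\le r$ and $u\in\mathbb R^d$,*

$$\int\frac{(1+\|x-u\|/r)^{-\lambda'}}{p_h(x)}\,\mu(dx)\le C(r/h)^d.$$

*(b) $\liminf_{h\to0}p_h(x)/h^d>0$ for $\mu$-almost every $x$.*

*(c) If $f\in L_1(\mu)$, then $p_h(x)^{-1}\int K_h(x,u)f(u)\,\mu(du)\to f(x)$ as $h\to0$, for $\mu$-almost every $x$.*

*(d) If $Y$ is bounded and $nh_n^d/\log n\to\infty$, then $S_n(x)\to m(x)$ a.s. for $\mu$-almost every $x$.*

**Proof.** (a) On a dyadic cube $A$ of side $\delta(h)$ we have $p_h\ge\kappa\mu(A)$. So the integral is at most $\kappa^{-1}\sum_A\sup_{x\in A}(1+\|x-u\|/r)^{-\lambda'}\le C(r/h)^d$.

(b) Let $A_i(x)$ be the dyadic cube of side $2^{-i}$ containing $x$. On each unit dyadic cube of positive mass, $2^{-id}/\mu(A_i(x))$ is a nonnegative supermartingale under the normalized measure $\mu$. It is therefore bounded almost everywhere. Now use (5).

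(c) For partitions this is the martingale convergence theorem. For kernels fix $r>0$. The function $(K_h(x,\cdot)-H(r/h))_+$ is a mixture of indicators of balls with center $x$ and radius at most $r$. By the Besicovitch differentiation theorem, the $\mu$-averages of $|f-f(x)|$ over these balls are uniformly small when $r$ is small, for $\mu$-almost every $x$. The remaining part of $K_h$ is at most $H(r/h)=O(h^\lambda)$, which is $o(p_h(x))$ by (b).

(d) Bernstein's inequality gives $\mathbf P\{|S_n(x)-\mathbf ES_n(x)|>t\}\le2\exp(-c_t\,np_{h_n}(x))$. This is summable by (b), and $\mathbf ES_n(x)\to m(x)$ by (c). □

All our positive results rest on the next lemma. Its hypothesis says that the local sample size cannot stall for more than about $\varphi_j$ halvings of the bandwidth.

**Lemma 2.** *Let the weights be admissible, let $\varphi$ be regular, and let $nh_n^d\ge cn^\theta$ for some $\theta>0$. Suppose that there are $\epsilon>0$ and $a\in\mathbb N$ such that, for $\mu$-almost every $x$ and all sufficiently large $k$ (depending on $x$),*

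$$n_k\,p_{r_k/2}(x)\ge2^{\epsilon(k-j)}\,n_j\,G_{r_{j-1}}(x)\quad\textit{for all }j\ge2\textit{ with }j+a\varphi_j\le k.\tag{8}$$

*Then $\mathbf E\{|Y|\varphi(|Y|)\}<\infty$ implies (1).*

**Proof.** Let $B_k$ be the set of $x$ that satisfy (8) and $n_kp_{r_k/2}(x)\ge n_k^{\theta/2}$. By the hypothesis and Lemma 1(b), $\mu$-almost every $x$ lies in all but finitely many $B_k$.

*In the first step* we observe that it suffices to prove, for $Y\ge0$,

$$\limsup_{n\to\infty}S_n(x)\le4m(x)\quad a.s.\ \text{ for }\mu\text{-almost every }x.\tag{9}$$

Indeed, for general $Y$ and $L\in\mathbb N$, apply Lemma 1(d) to $YI_{\{|Y|\le L\}}$ and (9) to $|Y|I_{\{|Y|>L\}}$. This gives

$$\limsup_n|S_n(x)-m(x)|\le5\,\mathbf E\{|Y|I_{\{|Y|>L\}}|X=x\},$$

and the right-hand side tends to zero as $L\to\infty$. Lemma 1(d) with $Y=1$ handles the denominator of $m_n$. From now on let $Y\ge0$.

*In the second step* we reduce (9) to the convergence of a series. Fix $x$ at which Lemma 1(b) holds and Lemma 1(c) holds for $f=m$. Divide $\{n_k,\dots,n_{k+1}-1\}$ into classes according to the value of the pair

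$$\big(\lfloor\log_2n\rfloor,\ \lfloor\log_2p_{h_n}(x)\rfloor\big).$$

Let $M_k(x)$ consist of the smallest element of each class. If $N$ is in the class of $n\in M_k(x)$, then $n\le N\le2n$, $K_{h_N}\le K_{h_n}$ and $p_{h_N}(x)\ge p_{h_n}(x)/2$. Hence

$$S_N(x)\le2\sum_{i=1}^{2n}Z_{n,i},\qquad Z_{n,i}=\frac{Y_iK_{h_n}(x,X_i)}{np_{h_n}(x)}.$$

Here $2n\mathbf EZ_{n,1}\to2m(x)$. Truncation at one and Chebyshev's inequality give, for $t>0$,

$$\mathbf P\Big\{\sum_{i=1}^{2n}Z_{n,i}>2n\mathbf EZ_{n,1}+t\Big\}\le2(1+t^{-2})\,n\,\mathbf E\min\{1,Z_{n,1}^2\}.$$

Define

$$F_k(x,u,y)=\sum_{n\in M_k(x)}n\min\Big\{1,\Big(\frac{y\,g_{r_k}(x,u)}{np_{h_n}(x)}\Big)^2\Big\}.$$

Since $K_{h_n}\le Cg_{r_k}$ for $n\in M_k(x)$, the Borel–Cantelli lemma yields (9) once $\sum_kI_{B_k}(x)\,\mathbf EF_k(x,X,Y)<\infty$ for $\mu$-almost every $x$. By Fubini's theorem it is enough to show

$$\sum_k\int_{B_k}F_k(x,u,y)\,\mu(dx)\le C\,y\,\varphi(y)\qquad(u\in\mathbb R^d,\ y>0),\tag{10}$$

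with $C$ independent of $u$ and $y$. Fix $u$ and $y$.

*In the third step* we bound $F_k$. Write $g=g_{r_k}(x,u)$, $z=yg$, $b_n=np_{h_n}(x)$ and $\psi(t)=\min\{t,1/t\}$. The term of $F_k$ with index $n$ equals $z\,\psi(z/b_n)/p_{h_n}(x)$. Since

$$n_kp_{r_k/2}(x)\le b_n\le Cn_{k+1}G_{r_k}(x),$$

we have

$$\psi(z/b_n)\le w:=\min\Big\{1,\ \frac{z}{n_kp_{r_k/2}(x)},\ \frac{Cn_{k+1}G_{r_k}(x)}{z}\Big\}.$$

Consider those $n\in M_k(x)$ with a given value $l$ of $\lfloor\log_2p_{h_n}(x)\rfloor$. Each value of $\lfloor\log_2n\rfloor$ occurs at most once among them, so the sum of $\psi(z/b_n)^{1/2}$ over them is bounded by an absolute constant. Also $1/p_{h_n}(x)\le2^{-l}$, and the sum of $2^{-l}$ over all possible $l$ is at most $4/p_{r_k/2}(x)$. Therefore

$$F_k(x,u,y)\le\frac{C\,y\,g\,w^{1/2}}{p_{r_k/2}(x)}.\tag{11}$$

*In the fourth step* we replace $w$ by a quantity that does not depend on $x$. Put

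$$U_k=n_{k+1}G_{r_k}(u),\qquad V_k=\max\Big\{n_k^{\theta/2},\ \max_{j\ge2:\ j+a\varphi_j\le k}2^{\epsilon(k-j)}U_{j-1}\Big\},$$

where an empty maximum is zero, and

$$\omega_k=\min\{1,\ y/V_k,\ U_k/y\}.$$

Let $x\in B_k$. We have $g_{r_{j-1}}(x,u)\ge g$ for $j\le k$. So (6) and the definition of $B_k$ give

$$n_kp_{r_k/2}(x)\ge gV_k,\qquad n_{k+1}G_{r_k}(x)\le U_k/g.$$

Thus $w\le Cg^{-2}\omega_k$. Choose $\zeta\in(0,1/2)$ with $\lambda(1-2\zeta)>d$. Since $w\le1$, we get $w^{1/2}\le w^\zeta\le Cg^{-2\zeta}\omega_k^\zeta$. By (11) and Lemma 1(a),

$$\int_{B_k}F_k(x,u,y)\,\mu(dx)\le C\,y\,\omega_k^\zeta\int\frac{g_{r_k}(x,u)^{1-2\zeta}}{p_{r_k/2}(x)}\,\mu(dx)\le C\,y\,\omega_k^\zeta.\tag{12}$$

*In the fifth step* we count the indices for which $\omega_k$ is large. For $t\in\mathbb N$ let $J_t=\{k:\omega_k\ge2^{-t}\}$. Every $k\in J_t$ satisfies

$$n_k^{\theta/2}\le V_k\le2^ty,\qquad U_k\ge2^{-t}y.$$

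In particular, $J_t$ is finite. Suppose that it has at least two elements. Call the smallest $j-1$ and the largest $k$. Then $n_j\le n_k\le(2^ty)^{2/\theta}$, so regularity gives $\varphi_j\le C\varphi(2^ty)$.

Either $k-j<a\varphi_j$, or the definition of $V_k$ gives

$$2^{\epsilon(k-j)}\,2^{-t}y\le2^{\epsilon(k-j)}U_{j-1}\le V_k\le2^ty,$$

so that $k-j\le2t/\epsilon$. In all cases $|J_t|\le C(\varphi(2^ty)+t)$.

Regularity also gives $\varphi(2^ty)\le C(\varphi(2^t)+\varphi(y))$, and $\varphi(2^t)\le Ct^A$ for some $A$. Consequently

$$\sum_k\omega_k^\zeta\le\sum_{t\ge1}2^{-(t-1)\zeta}|J_t|\le C\varphi(y).$$

Together with (12) this proves (10). □

We next give conditions on the bandwidth under which (8) holds for every $\mu$.

**Lemma 3.** *Let the weights be admissible and let $\varphi$ be regular. Each of the following conditions implies (1) for all distributions with $\mathbf E\{|Y|\varphi(|Y|)\}<\infty$.*

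*(a) $nh_n^d\ge cn^\theta$ for some $\theta>0$, and for some $\epsilon>0$ and $a\in\mathbb N$,*

$$\sum_{j\ge2}\ \sum_{k\ge j+a\varphi_j}2^{\epsilon(k-j)}\,\frac{n_jr_{j-1}^d}{n_kr_k^d}<\infty.\tag{13}$$

*(b) (B1) and (4) hold.*

**Proof.** (a) Fubini's theorem and Lemma 1(a) give

$$\int\frac{G_{r_{j-1}}(x)}{p_{r_k/2}(x)}\,\mu(dx)\le C\,(r_{j-1}/r_k)^d.$$

By Markov's inequality, the set on which the inequality in (8) fails for the pair $(j,k)$ has measure at most a constant times the corresponding term of (13). So for $\mu$-almost every $x$ it fails for only finitely many pairs, and Lemma 2 applies.

(b) We verify (a) with $\theta=1-\gamma d$, $\epsilon=\theta/(4\gamma)$ and a suitable $a'$ in place of $a$. By (7), the terms of (13) are at most

$$C\,2^{\epsilon(k-j)}(n_j/n_k)^\theta\le C\,2^{-\epsilon(k-j)}(n_j/n_k)^{\theta/2}.$$

Fix an integer $q\ge2/\theta$. It suffices to find $a'$ with

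$$\sum_j\big(n_j/n_{j+a'\varphi_j}\big)^{1/q}<\infty.\tag{14}$$

Take $a$ from (4), and put $\pi(j)=j+a\varphi_j$ and $\xi_j=n_j/n_{\pi(j)}$. The map $\pi$ is strictly increasing and $\sum_j\xi_j<\infty$. By regularity there is $C_0\in\mathbb N$ such that $\varphi_i\le C_0\varphi_j$ whenever $n_i\le n_j^2$. Set $a'=qaC_0$.

If $n_{j+a'\varphi_j}>n_j^2$, the $j$-th term of (14) is at most $n_j^{-1/q}$, which is summable by (7). Otherwise, induction shows that the iterates of $\pi$ satisfy $\pi^l(j)\le j+laC_0\varphi_j$ for $l\le q$. The $j$-th term is then at most

$$\Big(\prod_{l=0}^{q-1}\xi_{\pi^l(j)}\Big)^{1/q}\le\sum_{l=0}^{q-1}\xi_{\pi^l(j)}.$$

This is summable in $j$, because every $\pi^l$ is injective. □

### 4.1. Proof of Theorem 1

The function $\varphi(y)=\log\log(e^e+y)$ is regular. By (7), we have $\varphi_j\ge\log j-C$ and $n_j/n_{j+a\varphi_j}\le C2^{-a\varphi_j/\gamma}$ for $j\ge2$. Hence (4) holds for large $a$, and Lemma 3(b) applies. □

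### 4.2. Proof of Theorem 2

The following construction is also used for Theorem 4.

**Lemma 4.** *Let the weights be admissible and assume (B1). Assume further that the weights have bounded range, or that (B2) holds with $\lambda\gamma'>1$. Let $\varphi\ge1$ be nondecreasing, put $\varphi_j^*=\lceil\varphi(n_j^2)\rceil$, and suppose that*

$$\sum_j\frac{n_j}{n_{j+a\varphi_j^*}}=\infty\quad\textit{for every }a\in\mathbb N.\tag{15}$$

*Then there is a distribution with the properties stated in Theorem 2.*

**Proof.** Using (7), fix an integer $s\ge2$ such that $n_{j+s}\ge2n_j$ for all $j\ge2$. In the case of bounded range we also require $2^s\rho/6>R$.

*In the first step* we choose progressions

$$\mathcal I_k=\{j_k,\ j_k+s,\ \dots,\ j_k+\ell_ks\},\qquad j_k^+:=j_k+\ell_ks,\qquad j_{k+1}\ge j_k^++s,$$

and numbers $1\le L_k\le n_{j_k}$ with $L_k\to\infty$. With $\tau_k=n_{j_k}/n_{j_k^+}$, they will satisfy

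$$\sum_k\tau_k\varphi^*_{j_k}\le\frac12,\qquad\sum_k\frac{\tau_k\ell_k}{L_k}=\infty.\tag{16}$$

We choose one finite batch of progressions for each $q=3,4,\dots$ Given $q$, put $\ell(j)=4^q\varphi_j^*$ and $\tau(j)=n_j/n_{j+s\ell(j)}$. Attach to $j$ the interval $[j,\ j+s\ell(j)+s)$.

Take a finite set of indices $j$ with $n_j\ge2^q$ that lie beyond all intervals used before. By (15), the sum of $\tau(j)$ over this set can be made arbitrarily large. Select an index $j$ with maximal $\tau(j)$, delete all indices whose intervals meet that of $j$, and repeat. Because $\varphi_j^*$ is nondecreasing, selecting $j$ deletes at most $4s\ell(j)$ indices. Hence the selected indices have disjoint intervals and satisfy

$$\sum_{\text{selected}}\tau(j)\varphi_j^*\ge\frac1{4^{q+1}s}\sum_{\text{all}}\tau(j).$$

Each term on the left is at most $2^{-4^q\varphi_j^*}\varphi_j^*\le2^{-q}$. We can therefore keep a subfamily for which the sum lies in $[2^{-q},2^{1-q}]$. Its members, in increasing order, are the next $j_k$, and we set $\ell_k=\ell(j_k)$ and $L_k=2^q$. The batch contributes at most $2^{1-q}$ to the first sum in (16) and at least one to the second.

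*In the second step* we define the distribution. Let $D_1,D_2,\dots$ be independent, with $D_k\in\mathcal I_k$ and

$$\mathbf P\{D_k\ge j\}=n_{j_k}/n_j\qquad(j\in\mathcal I_k).$$

Then $\mathbf P\{D_k=j_k^+\}=\tau_k$, and for all $j\in\mathcal I_k$,

$$\mathbf P\{D_k=j\}\ge\max\Big\{\frac{n_{j_k}}{2n_j},\ \tau_k\Big\}.\tag{17}$$

Write $\delta_j=\delta(r_j)$. These are powers of two with $\delta_{j+1}\le\delta_j/2$ and $\delta_j>\rho r_j/2$. Set

$$X=\Big(\frac12\sum_k\delta_{D_k},\ 0,\dots,0\Big).$$

Suppose that two digit sequences first differ in position $k$. Call the smaller of their $k$-th digits, $j$, their *splitting index*. The common part of the two sums is a multiple of $\delta_j$. One remainder lies in $[\delta_j/2,\,2\delta_j/3]$, and the other lies in $[0,\delta_j/6]$. Therefore:

$$\text{the two points lie in one dyadic cube of side $\delta_j$, at distance at least }\rho r_j/6.\tag{18}$$

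In particular, $X$ determines its digits.

For a point $x$ with digits $e_1,e_2,\dots$ put

$$b_k(x)=n_{j_k}\,\mathbf P\{D_1=e_1,\dots,D_{k-1}=e_{k-1}\}.$$

By (17), $b_{k+1}/b_k\ge\tau_kn_{j_{k+1}}/n_{j_k}\ge2$. Hence $2^{k-1}\le b_k(x)\le n_{j_k}$.

By (16), almost surely $D_k=j_k^+$ for only finitely many $k$. Let $\nu(X)$ be the last such $k$, and put $y(X)=L_{\nu(X)}b_{\nu(X)}(X)$. If there is no such $k$, put $\nu(X)=0$ and $y(X)=1$. Given $X$, let

$$Y=\begin{cases}y(X)&\text{with probability }1/y(X),\\0&\text{otherwise.}\end{cases}$$

Then $m\equiv1$. Since $y(X)\le n_{j_k}^2$ on $\{\nu(X)=k\}$,

$$\mathbf E\{Y\varphi(Y)\}=\mathbf E\varphi(y(X))\le\varphi(1)+\sum_k\tau_k\varphi_{j_k}^*<\infty.$$

*In the third step* we bound the denominator of $m_n(x)$ along a subsequence. Fix $x$ with digits $(e_k)$. Write $b_k=b_k(x)$ and $t_k=n_{e_k}$, so that $h_{t_k}=r_{e_k}$ and $t_{k+1}\ge2t_k$.

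Every splitting index of $x$ and another point is some $j\in\mathcal I_l$ with $j\le e_l$. For such $j$, the points whose splitting index with $x$ is at least $j$ have mass at most

$$\mathbf P\{D_1=e_1,\dots,D_{l-1}=e_{l-1},\ D_l\ge j\}=b_l/n_j.$$

This event also contains $x$ itself. Since $b_l\le b_k$ for $l\le k$, (18) gives

$$t_k\,p_{r_{e_k}}(x)\le b_k+b_k\sum_{j\le e_k-s}\frac{n_{e_k}}{n_j}\,\sup\{K_{r_{e_k}}(x,u):\|x-u\|\ge\rho r_j/6\}.$$

For weights of bounded range the sum vanishes, by the choice of $s$. In the other case (B2) gives $n_{e_k}/n_j\le C(r_j/r_{e_k})^{1/\gamma'}$. The $j$-th term is then at most $C(r_j/r_{e_k})^{1/\gamma'-\lambda}$, and the sum is bounded by a convergent geometric series.

So $\sum_{i\le t_k}K_{h_{t_k}}(x,X_i)$ has mean at most $C_1b_k$ for a constant $C_1$. Its variance is at most its mean. As $b_k\ge2^{k-1}$, Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely,

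$$\sum_{i\le t_k}K_{h_{t_k}}(x,X_i)\le2C_1b_k\quad\text{for all large }k.\tag{19}$$

*In the fourth step* we show that the numerator is large infinitely often. Let $E_k$ be the set of points $u$ whose first $k-1$ digits are $e_1,\dots,e_{k-1}$ and for which $\nu(u)=k$. On $E_k$ we have $y(u)=L_kb_k$. The $k$-th digit of $u\in E_k$ is $j_k^+\ge e_k$, so (18) and (5) give $K_{h_{t_k}}(x,u)\ge\kappa$.

By (16), $\prod_{l>k}(1-\tau_l)\ge1/2$. Hence $\mu(E_k)\ge b_k\tau_k/(2n_{j_k})$, and

$$\mathbf P\{X\in E_k,\ Y>0\}\ge\frac{\tau_k}{2L_kn_{j_k}}.$$

Let $A_k$ be the event that $X_i\in E_k$ and $Y_i>0$ for some $i\in(t_k/2,t_k]$. These events involve disjoint sets of observations and are thus independent. With

$$\Lambda_k(x)=\frac{\tau_k\,n_{e_k}}{L_k\,n_{j_k}}\in[0,1]$$

we have

$$\mathbf P(A_k)\ge1-e^{-\Lambda_k(x)/4}\ge\Lambda_k(x)/8.$$

The variables $\Lambda_k(X)$ are independent and bounded by one. By (17), each of the possible values of $D_k$ contributes at least $\tau_k/(2L_k)$ to $\mathbf E\Lambda_k(X)$. So $\mathbf E\Lambda_k(X)\ge\tau_k\ell_k/(2L_k)$, and (16) implies $\sum_k\Lambda_k(x)=\infty$ for $\mu$-almost every $x$.

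For such $x$, almost surely infinitely many $A_k$ occur. If $A_k$ occurs and the inequality in (19) holds, then

$$m_{t_k}(x)\ge\frac{\kappa L_kb_k}{2C_1b_k}=\frac{\kappa L_k}{2C_1}.$$

Since $L_k\to\infty$, the lemma follows. □

**Proof of Theorem 2.** By (7) with $k=j$, the ratios $r_{j-1}/r_j$ are bounded. So (B2) gives $n_{j+1}\le C_2n_j$ for some $C_2>1$.

Suppose that the series in (15) converges for some $a$. Then $\sum_jC_2^{-a\varphi_j^*}<\infty$. The terms are nonincreasing, so $jC_2^{-a\varphi_j^*}$ is bounded. Hence $\varphi(n_j^2)\ge c\log j$ for large $j$. For $n_j^2\le y<n_{j+1}^2\le C_2^{2j}$ it follows that $\varphi(y)\ge c\log\log y$, once $j$ is large. This contradicts the assumption on $\varphi$. Thus (15) holds, and Lemma 4 applies. □

### 4.3. Proof of Theorem 3

We apply Lemma 2 with $\varphi\equiv1$. For $h\le r$ we have $g_h\ge(h/r)^\lambda g_r$. The lower bound on $H$ therefore gives, for every $x$ and $2\le j\le k$,

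$$p_{r_k/2}(x)\ge c\,G_{r_k/2}(x)\ge c\,(r_k/r_{j-1})^\lambda\,G_{r_{j-1}}(x).$$

Using (7) twice, we obtain

$$\frac{n_kp_{r_k/2}(x)}{n_jG_{r_{j-1}}(x)}\ge c\Big(\frac{n_k}{n_j}\Big)^{1-\gamma\lambda}\ge c\,2^{(k-j)(1/\gamma-\lambda)}.$$

Hence (8) holds for all $x$ and $k$, with $\epsilon=(1/\gamma-\lambda)/2$ and $a$ sufficiently large. □

### 4.4. Proof of Theorem 4

Sufficiency is Lemma 3(b). For necessity, regularity gives $\varphi_j^*\le C_0\varphi_j$ for some $C_0\in\mathbb N$. So if (4) fails, then (15) holds, and Lemma 4 provides a counterexample to (1). □

### 4.5. Proof of Theorem 5

We check Lemma 3(a) with $\varphi\equiv1$ and $\theta=1-\gamma d$. Clearly $nh_n^d\ge n^\theta$.

The halving times form a subsequence of the factorials that contains all sufficiently large ones. Hence

$$r_j=n_j^{-\gamma},\qquad n_{j+1}/n_j\ge j,\qquad(r_{j-1}/r_j)^d\le Cj.$$

With $\epsilon=\theta/2$ and $j\ge2$, the terms of (13) are at most

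$$Cj\,2^{\epsilon(k-j)}(n_j/n_k)^\theta\le Cj\cdot j^{-\theta(k-j)/2}.$$

Their sum over $k\ge j+a$ is at most $Cj^{1-a\theta/2}$. This is summable in $j$ for $a>4/\theta$. □
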